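# The Trade-off between Speed and Lipschitz Stability in Solving Strongly Monotone Inclusions

Claude

*Autonomous unpublished manuscript*

**Abstract** Let $F$ be $\eta$-strongly monotone and $L$-Lipschitz continuous, let $B$ be maximal monotone, and put $\kappa=L/\eta$. The solution of $b\in F(x)+B(x)$ is a $1/\eta$-Lipschitz function of $b$. We ask how many evaluations of $F$ are needed, uniformly in the dimension, to approximate it with relative error $\varepsilon$ by a $G/\eta$-Lipschitz function of $b$. For $\kappa\ge16$, $\varepsilon\le1/2$ and $G\ge2$, and for methods whose update rules are differentiable almost everywhere, the answer is
$$\kappa\ln(1/\varepsilon)+\kappa^2\,\frac{\ln^2(1/\varepsilon)}{\ln(G/\varepsilon)}$$
up to absolute constants. Hence every such method with the optimal complexity $O(\kappa\ln(1/\varepsilon))$ amplifies small perturbations of some problems by a factor exponential in $\kappa$. The lower bound holds for randomized methods, for smooth unconstrained saddle-point problems, and for the root mean square norm of the derivative of the output at Gaussian data. We also prove that, in every dimension $n\ge2$, the best worst-case contraction factor of a deterministic translation-invariant iteration with such rules and $N$ evaluations is exactly $(1-\kappa^{-2})^{N/2}$.

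**Keywords** Strongly monotone operators · Hybrid proximal extragradient method · Lipschitz stability · Oracle complexity · Saddle-point problems

**Mathematics Subject Classification (2020)** 47H05 · 47J25 · 90C60 · 90C31 · 65K15

## 1 Introduction

Strong monotonicity has two classical benefits. It makes an inclusion well-posed, with a solution that depends on the data in a Lipschitz way, and it makes iterative methods converge linearly. The oldest of these methods, the forward iteration of Zarantonello [1], is a Banach contraction. Its iterates therefore inherit the Lipschitz dependence of the solution. Its drawback is that it needs about $\kappa^2$ steps to halve the error, where $\kappa$ is the condition number.

Extragradient techniques [2–4] lower this count to about $\kappa$. Marques Alves and Svaiter [5] obtained such rates from a version of the hybrid proximal extragradient (HPE) method [6], in which the subproblems of the proximal point method [7] are solved up to a relative error. The order $\kappa$ cannot be improved, even for affine operators [8,9]. These results bound the distance from an iterate to the solution. They do not give a Lipschitz bound between two runs on nearby data. Such a bound is needed when a solver is differentiated automatically [10], and it underlies stability arguments in statistical learning [11].

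This work determines whether the two benefits can be had together. Call a method *$G$-stable* if the Lipschitz constant of its output, as a function of the right-hand side, is at most $G$ times the bound $1/\eta$ enjoyed by the exact solution. Suppose $\kappa\ge16$, $\varepsilon\le1/2$ and $G\ge2$. We prove that the number of evaluations needed by a $G$-stable method to reach relative error $\varepsilon$ in every dimension has order
$$\kappa\ln(1/\varepsilon)+\kappa^2\,\frac{\ln^2(1/\varepsilon)}{\ln(G/\varepsilon)}. \tag{1}$$
For bounded $G$, the complexity of the forward iteration is thus optimal. If $G$ may grow polynomially in $\kappa$, halving the error still takes order $\kappa^2/\ln\kappa$ evaluations. At the other end, a method with complexity $O(\kappa\ln(1/\varepsilon))$ must have $G\ge\varepsilon^{-c\kappa}$ for some $c>0$ and all large $\kappa$. The curve between these extremes is traced by the Tseng-type method of [5] as its relative error tolerance varies.

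The lower bound requires no linear span assumption. The update rules may be nonlinear, adaptive, randomized and dependent on the dimension, provided they are differentiable almost everywhere. The bound holds already for smooth strongly convex–strongly concave saddle-point problems without constraints. It also survives when the Lipschitz constant is replaced by the root mean square of the operator norm of the derivative at Gaussian data.

Our second result is exact and holds in every dimension $n\ge2$. No deterministic translation-invariant iteration with such rules and $N$ evaluations has a better worst-case contraction factor than $N$ forward steps.

Instability was previously known for particular schemes. Dahlquist and Jeltsch [12] described the limited contractivity of explicit Runge–Kutta methods. Gorbunov, Loizou and Gidel [13] showed that the extragradient operator need not be cocoercive. In convex minimization, Attia and Koren [14] proved that Nesterov's method is exponentially unstable, and the derivatives of the heavy-ball iterates can diverge [10]. Trade-offs of polynomial size appear in [15], through statistical lower bounds, and in [16], for quadratic problems. We know of no earlier lower bound of the form (1) for general methods.

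The main idea is to hide a biased coin in the Jacobian of the operator. The values of the operator stay close to those of a linear map, but in each eigenplane its Jacobian is in effect drawn afresh at every evaluation. The derivative of a stable method then yields a bounded estimator that resolves a bias of order $1/\kappa$ from $N$ tosses. Several ingredients are borrowed. Logarithmic cut-offs, which change the rotation of a map at little cost in strain, are classical in elasticity [17]. Conditioning of Haar matrices is used as in [18], and rotation invariance served to reduce adaptive methods to Krylov methods in [19]. The recursion in Section 5 resembles the uncertainty threshold principle of stochastic control [20].

Section 2 fixes the model and contains three lemmas. Sections 3 and 4 prove the upper and the lower bound in (1), and Section 4 ends with a consequence for operators that are merely monotone. Section 5 treats contractions.

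## 2 Basic Concepts and Notation

Fix $0<\eta<L$ and put $\kappa:=L/\eta$. We consider maps $F$ of a real Hilbert space $X$ into itself such that
$$\langle F(x)-F(x'),x-x'\rangle\ge\eta\|x-x'\|^2,\qquad \|F(x)-F(x')\|\le L\|x-x'\|\qquad\forall x,x'\in X. \tag{2}$$
A continuously differentiable map satisfies (2) if all its Jacobians do. Matrices carry the operator norm.

On $\mathbb R^n$, let $E:=\operatorname{diag}(I_{\lceil n/2\rceil},-I_{\lfloor n/2\rfloor})$. We write $\mathcal S_n$ for the set of maps $F=E\nabla\phi$, with $\phi\in C^\infty(\mathbb R^n)$, that satisfy (2). These are the operators of smooth strongly convex–strongly concave saddle-point problems.

**Definition 2.1** A *method* in $\mathbb R^n$ with $N$ evaluations consists of a random seed $\omega$ and Borel maps $\Phi_1,\dots,\Phi_{N+1}$. Given an input $b\in\mathbb R^n$ and an operator $F$, it computes
$$z_k=\Phi_k(\omega,b,f_1,\dots,f_{k-1})\quad(k\le N+1),\qquad f_k=F(z_k)\quad(k\le N),$$
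and returns $T_F(b):=z_{N+1}$. We require that:

M.1) the points $z_1,\dots,z_N$ are distinct, whatever the values of the arguments;

M.2) for every $\omega$, each $\Phi_k(\omega,\cdot)$ is differentiable almost everywhere.

The rules may be discontinuous. All semialgebraic rules satisfy M.2, which covers programs with arithmetic, roots, comparisons and branching. For such rules M.1 costs nothing: instead of repeating an evaluation, the program reuses the stored value and queries some new point.

**Definition 2.2** Let $\mathcal C$ be a class of maps satisfying (2). On $\mathcal C$, a method is

(a) *$\varepsilon$-accurate* if $\mathbb E\|T_F(b)-F^{-1}(b)\|^2\le\varepsilon^2\|F^{-1}(b)\|^2$ for all $F\in\mathcal C$ and all $b$;

(b) *$G$-stable* if $T_F$ is $G/\eta$-Lipschitz for every $F\in\mathcal C$ and every seed;

(c) *$G$-stable on average* if, for every $F\in\mathcal C$, the map $T_F$ is locally Lipschitz for every seed and $\mathbb E\|T_F'(b)\|^2\le G^2/\eta^2$, where $b$ is standard Gaussian and independent of the seed.

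By Rademacher's theorem, (b) implies (c). Throughout,
$$\ell:=\ln(1/\varepsilon),\qquad g:=\ln G .$$

A run $(\omega,b,f_1,\dots,f_N)$ is *regular* if every $\Phi_k(\omega,\cdot)$ is differentiable at its argument. In that case let $M_{k0}$ and $M_{kj}$ be its partial derivatives with respect to $b$ and $f_j$. For arbitrary $n\times n$ matrices $J_1,\dots,J_N$, define
$$Z_k:=M_{k0}+\sum_{1\le j<k}M_{kj}J_jZ_j,\qquad D(J_1,\dots,J_N):=Z_{N+1}. \tag{3}$$

**Lemma 2.1** *For a regular run, the following statements hold:*

*(a) if a differentiable operator $F$ produces this run, then $T_F'(b)=D(F'(z_1),\dots,F'(z_N))$;*

*(b) $D$ is affine in each argument, and*
$$\operatorname{rank}\big(D(J_1,\dots,J_N)-D(J_1',\dots,J_N')\big)\le\sum_k\operatorname{rank}(J_k-J_k').$$

*Proof* Item (a) is the chain rule. For (b), fix all arguments except $J_k$. By induction on $j$, each $Z_j$ with $j>k$ has the form $C_j+C_j'J_kZ_k$, where $C_j$, $C_j'$ and $Z_k$ do not depend on $J_k$. Now change one argument at a time. □

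The next lemma lets us alter a Jacobian at a point while staying close to the segment between its old and new values.

**Lemma 2.2** *Let $H$ be a symmetric matrix and $\beta>0$. There is $\psi\in C^\infty(\mathbb R^n)$, supported in the closed unit ball and equal to $\frac12\langle Hz,z\rangle$ near $0$, whose Hessian is everywhere within $\beta$ of $\{\tau H:0\le\tau\le1\}$.*

*Proof* Take a smooth $\chi:\mathbb R\to[0,1]$ equal to $1$ on $]-\infty,-1]$ and to $0$ on $[0,\infty[$. For $0<\alpha\le1$ put
$$\psi(z):=\chi(\alpha\ln\|z\|)\cdot\tfrac12\langle Hz,z\rangle .$$
The gradient and the Hessian of the first factor are $O(\alpha/\|z\|)$ and $O(\alpha/\|z\|^2)$. Hence $\nabla^2\psi(z)=\chi(\alpha\ln\|z\|)H+O(\alpha\|H\|)$, and a small $\alpha$ will do. □

Regular runs will be produced by a small random perturbation. Let $\Theta$ be the finite-dimensional space of functions $Q(z)e^{-\|z\|^2}$, where $Q$ is a polynomial of degree at most $4N$. A *$\beta$-perturbation* is a random $\theta\in\Theta$ with a continuous, compactly supported density such that $\|\nabla\theta\|\le\beta$ and $\|\nabla^2\theta\|\le\beta$ on $\mathbb R^n$. One exists for every $\beta>0$.

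For distinct points $\mathbf z=(z_1,\dots,z_N)$, the linear map
$$\theta\mapsto\big(E\nabla\theta(z_k),\nabla^2\theta(z_k)\big)_{k\le N}$$
is onto the space of $N$ pairs formed by a vector and a symmetric matrix. Indeed, the choice $Q=q\prod_{j\ne k}\|z-z_j\|^4$ with $\deg q\le2$ gives an arbitrary pair at $z_k$ and zero at the other points. The image of a $\beta$-perturbation under this map therefore has a continuous density, denoted by $\pi_{\mathbf z}$.

**Lemma 2.3** *Fix $\omega$, $b$ and a continuous map $F_0$. Run a method on $F_0+E\nabla\theta$, where $\theta$ is a $\beta$-perturbation, and put $H_k:=\nabla^2\theta(z_k)$. Then $(f_k,H_k)_{k\le N}$ has the density*
$$\pi_{\mathbf z}\Big(\big(f_k-F_0(z_k),H_k\big)_{k\le N}\Big), \tag{4}$$
*in which $\mathbf z$ is regarded as a function of $f_1,\dots,f_N$.*

*Proof* The first $k-1$ pairs determine $z_1,\dots,z_k$, which are distinct by M.1. By induction, the conditional law of $\theta$ given these pairs is its normalized density on the affine subspace that they define. So the conditional density of the $k$-th pair is the same as if $z_1,\dots,z_k$ had been fixed in advance. The product of these conditional densities is (4). □

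## 3 Solving Strongly Monotone Inclusions with Prescribed Stability

This section deals with the inclusion
$$b\in F(x)+B(x) \tag{5}$$
in a real Hilbert space $X$, under two assumptions:

A.1) $F:X\to X$ satisfies (2);

A.2) $B:X\rightrightarrows X$ is maximal monotone.

Problem (5) has a unique solution $x^*(b)$, and $x^*(\cdot)$ is $1/\eta$-Lipschitz. We use Algorithm 2 of [5], parametrized here by its stepsize.

---

**Algorithm 1: The Tseng-type method of Marques Alves and Svaiter for (5)**

(0) Choose $\gamma\in\,]0,1]$ and put $\lambda=\gamma/L$, $x_0=0$, $k=1$;

(1) compute
$$y_k=(I+\lambda B)^{-1}\big(x_{k-1}-\lambda F(x_{k-1})+\lambda b\big),\qquad x_k=y_k-\frac{\lambda}{1+2\lambda\eta}\big(F(y_k)-F(x_{k-1})\big);$$

(2) increase $k$ by one and return to step 1.

---

The relative error tolerance of the underlying HPE method is $\sigma=\gamma/\sqrt{1+2\lambda\eta}<1$. The next proposition shows that the progress per step is of first order in $\gamma$, whereas the loss of stability is of second order.

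**Proposition 3.1** *For every $k\ge1$:*

*(a) $\|x_k-x^*(b)\|\le(1+2\lambda\eta)^{-k/2}\|x^*(b)\|$;*

*(b) $x_k$ is a Lipschitz function of $b$ with constant $2\lambda k\,e^{3\gamma^2k}$.*

*Proof* (a) This is [5, Proposition 4.1(a)] for the operator $F-b$ and the above value of $\sigma$.

(b) Perform one step from two points $x,x'$ with the same $b$, and let $y,y'$ be the intermediate points. Put
$$u=x-x',\qquad w=y-y',\qquad p=\lambda(F(x)-F(x')),\qquad q=\lambda(F(y)-F(y')),$$
and $\tilde u=w+p-q$. Since the resolvent is nonexpansive and $F$ is monotone,
$$\|w\|\le\|u-p\|\le\sqrt{1+\gamma^2}\,\|u\|.$$
Monotonicity of $B$ and $F$ gives $\langle u-p-w,w\rangle\ge0$ and $\langle q,w\rangle\ge0$. Adding these, we get $\langle u-\tilde u,w\rangle\ge0$. Therefore
$$\|\tilde u\|^2=\|u\|^2+\|\tilde u-w\|^2-\|u-w\|^2-2\langle u-\tilde u,w\rangle\le\|u\|^2+\|p-q\|^2\le(1+6\gamma^2)\|u\|^2,$$
because $\|p-q\|\le\gamma(1+\sqrt2)\|u\|$. The difference of the two new iterates is a convex combination of $w$ and $\tilde u$, so its norm is at most $e^{3\gamma^2}\|u\|$.

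For fixed $x$, one step is Lipschitz in $b$ with constant $(1+\gamma)\lambda\le2\lambda$. Summing over the $k$ steps proves (b). □

**Theorem 3.1** *Let $\kappa\ge16$, $0<\varepsilon\le1/2$ and $G\ge2$. Under A.1 and A.2, one can compute a point $T(b)$ such that $\|T(b)-x^*(b)\|\le\varepsilon\|x^*(b)\|$ and $T$ is $G/\eta$-Lipschitz, using at most*
$$6\kappa\ell+126\,\frac{\kappa^2\ell^2}{\ell+g}$$
*evaluations of $F$ and no more resolvents of $B$.*

*Proof* Suppose first that $g\ge6\ell$. Run Algorithm 1 with $\gamma=\min\{1,g/(18\kappa\ell)\}$ for $k=\lceil2\kappa\ell/\gamma\rceil\le3\kappa\ell/\gamma$ steps. As $\ln(1+2\gamma/\kappa)\ge\gamma/\kappa$, Proposition 3.1(a) gives the required accuracy. By Proposition 3.1(b), $\eta$ times the Lipschitz constant is at most
$$6\ell\,e^{9\gamma\kappa\ell}\le e^{3\ell+g/2}\le G.$$
The number of evaluations is $2k\le\max\{6\kappa\ell,108\kappa^2\ell^2/g\}$, and $108/g\le126/(\ell+g)$.

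Suppose now that $g<6\ell$. Starting from $0$, iterate $x\mapsto(I+\lambda B)^{-1}(x-\lambda F(x)+\lambda b)$ with $\lambda=\eta/L^2$. By (2), this map is a contraction with factor $q=\sqrt{1-\kappa^{-2}}$ and fixed point $x^*(b)$. Every iterate is Lipschitz in $b$ with constant $\lambda/(1-q)\le2/\eta$. Finally, $\lceil2\kappa^2\ell\rceil\le21\kappa^2\ell^2/(\ell+g)$ steps suffice. □

In two related situations there is no trade-off. The exact proximal point method with stepsize $1/L$ needs $O(\kappa\ell)$ steps, and its iterates are $1/\eta$-Lipschitz in $b$. If $F$ is affine and $B=0$, the output of Algorithm 1 is linear in $b-F(0)$, so accuracy alone makes it $(1+\varepsilon)/\eta$-Lipschitz. A matching lower bound must therefore exploit both the nonlinearity of $F$ and the fact that $F$ is only evaluated.

## 4 A Matching Lower Bound for Saddle-Point Problems

We now take $B=0$ and make the following assumptions:

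B.1) $\kappa\ge16$, $0<\varepsilon\le1/2$ and $G\ge1$;

B.2) for every $n$, some method in $\mathbb R^n$ with $N$ evaluations is $\varepsilon$-accurate and $G$-stable on average on $\mathcal S_n$.

Replacing $F(z)$ by $F(2z/L)$, we may suppose that $L=2$. Put
$$a:=2\eta=\frac4\kappa\le\frac14,\qquad \Gamma:=\frac G\eta=\frac{2G}{a}.$$
Let $\mathcal P$ be the compact convex set of polynomials
$$p(t)=\sum_{s\in\{-1,1\}^N}P(s)\prod_{k=1}^N\frac{1+s_kt}{2},\qquad P(s)\in\mathbb C,\quad|P(s)|\le\Gamma. \tag{6}$$
For $t\in[-1,1]$, the number $p(t)$ is the mean of a bounded function of $N$ independent signs, each with mean $t$.

We first record that a few products reveal little about a random rotation.

**Lemma 4.1** *Let $U$ be Haar distributed on the orthogonal group $O(m)$. Suppose that $q$ products of the form $Uv$ or $U^Tv$ are computed. Each $v$ may depend on the earlier results and on auxiliary data independent of $U$. Let $\mathcal H$ be the $\sigma$-field generated by the data and the results.*

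*Then, for every $\mathcal H$-measurable $\Pi\in O(m)$, there is an $\mathcal H$-measurable $Q\in O(m)$ with $\operatorname{rank}(Q-\Pi)\le q$ such that $UQ$ and $U$ have the same conditional law given $\mathcal H$.*

*Proof* Each product reveals the image under $U$ of one vector. Let $V$ be the span of these vectors. We claim that, given $\mathcal H$, the matrix $U$ is uniformly distributed on the coset of orthogonal matrices that agree with it on $V$. This follows by induction on $q$. Given the past, the next vector is fixed. Its possible results split the current coset into orbits of a closed subgroup, acting on the right or on the left. The uniform law is invariant under that subgroup, so its conditional laws on the orbits are uniform.

The isometry $\Pi v\mapsto v$ from $\Pi V$ to $V$ extends, measurably, to a product $R$ of at most $\dim V\le q$ Householder reflections. Then $Q:=R\Pi$ fixes $V$ pointwise and has the required properties. □

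The following proposition is the core of the paper.

**Proposition 4.1** *Under B.1 and B.2, there is $p\in\mathcal P$ such that*
$$|1-(a+it)p(t)|\le\varepsilon\qquad\forall t\in[-1,1].$$

*Proof* Fix $t_1,\dots,t_K\in[-1,1]$, not necessarily distinct, and put $\Sigma:=\sum_j(a^2+t_j^2)^{-1}$. For an integer $d\ge1$, let $m=Kd$ and $n=2m$, and use the method given by B.2.

Identify $(x,y)\in\mathbb R^n$ with $x+iy\in\mathbb C^m$. Complex numbers are also viewed as real $2\times2$ matrices. Split $\{1,\dots,m\}$ into groups $I_1,\dots,I_K$ of size $d$, and write $t(c)=t_j$ for $c\in I_j$. The symbol $o(1)$ refers to $d\to\infty$.

*Step 1: a random operator.* Apply Lemma 2.2 in the plane to the quadratic form $-xy$, with $\beta=\eta/4$, and put $h:=E\nabla\psi$. Then $h:\mathbb C\to\mathbb C$ vanishes outside the unit disc, and $h(\zeta)=i\zeta$ on some disc $|\zeta|<\rho_0$. Moreover, $h'$ stays within $\eta/4$ of the segment $i[0,1]$.

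Take a Poisson process of unit intensity in $\mathbb C$, and keep only the points that have no other point within distance $2$. Give each retained point $\zeta_0$ an independent fair sign $\varsigma(\zeta_0)$. For $t\in[-1,1]$ define
$$w_t(\zeta):=\sum_{\zeta_0}\big(\varsigma(\zeta_0)-t\big)\,h(\zeta-\zeta_0),\qquad \Delta_t(\zeta):=a+it+w_t'(\zeta).$$
Put $\xi(\zeta):=\varsigma(\zeta_0)$ if $|\zeta-\zeta_0|<\rho_0$ for a retained $\zeta_0$, and $\xi(\zeta):=0$ otherwise.

The summands have disjoint supports, the construction is stationary, and the values at $\zeta$ depend only on the process within distance $3$ of $\zeta$. This gives three facts:

(i) $w_t$ is smooth and bounded by a constant, and $\Delta_t(\zeta)$ is within $\eta/2$ of the segment $a+i[-1,1]$;

(ii) the law $\mathcal L_t$ of $(\xi(\zeta),\Delta_t(\zeta))$ does not depend on $\zeta$, and these pairs are independent at points whose mutual distances exceed $6$;

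(iii) under $\mathcal L_t$ we have $\mathbb E\Delta=a+it$, and $\Delta=a+i\xi$ whenever $\xi\ne0$. Also, $\mathbb P(\xi=1)=\mathbb P(\xi=-1)=\nu$, where $\nu>0$ does not depend on $t$ or $d$.

The formula for the mean holds because $\mathbb Ew_t(\zeta)$ is constant in $\zeta$.

For $c=1,\dots,m$, let $(w^c,\xi^c,\Delta^c)$ be a copy of these fields with $t=t(c)$. Let $U$ be Haar distributed on $O(m)$, let $\theta$ be an $\eta/2$-perturbation, and let $b$ be standard Gaussian in $\mathbb R^n$. Take all these objects and the seed to be independent. For $\delta>0$ define
$$A:=U\operatorname{diag}\big(a+it(c)\big)U^T,\qquad W_\delta(z):=\delta\,U\Big(w^c\big((U^Tz)_c/\delta\big)\Big)_{c\le m},$$
$$F:=A+W_\delta+E\nabla\theta .$$

Each of the three terms has the form $E\nabla\phi$, since the real matrix $U$, acting on $\mathbb C^m$, commutes with $E$. By (i), every Jacobian of $F$ is within $\eta$ of a matrix $aI+S$, with $S$ skew-symmetric and $\|S\|\le1$. Hence $F\in\mathcal S_n$. We take $\delta$ so small that $\|F(z)-Az\|\le a$ for all $z$.

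*Step 2: accuracy controls the mean derivative.* For a real-linear map $Z$ of $\mathbb C^m$ put
$$[Z]_c:=\tfrac12\big((Ze_c)_c-i\,(Z(ie_c))_c\big).$$
For every set $I$ of indices,
$$|[Z]_c|\le\|Z\|,\qquad\Big|\sum_{c\in I}[Z]_c\Big|\le\operatorname{rank}(Z)\,\|Z\|, \tag{7}$$
with the rank taken over $\mathbb R$. Indeed, the real and imaginary parts of the sum are each half the trace of $Z$ multiplied by a matrix of norm at most one.

Define
$$\hat D:=U^TT_F'(b)U,\qquad \mu_j:=\frac1d\,\mathbb E\sum_{c\in I_j}[\hat D]_c .$$
We claim that
$$\mathbb E\|\hat D\|^2\le\Gamma^2,\qquad\sum_{j=1}^K\Big|\mu_j-\frac1{a+it_j}\Big|^2\le\big(\varepsilon\sqrt\Sigma+\sqrt{2/d}\big)^2. \tag{8}$$

The first bound is stability on average. For the second, put $v:=U^T(T_F(b)-A^{-1}b)$. We have $\|F^{-1}(b)-A^{-1}b\|\le1$ and $\mathbb E\|A^{-1}b\|^2=2d\Sigma$. So accuracy gives
$$(\mathbb E\|v\|^2)^{1/2}\le\varepsilon\sqrt{2d\Sigma}+2.$$
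The map $T_F$ is locally Lipschitz, and both it and its derivative are square integrable. Gaussian integration by parts therefore yields
$$\mu_j-\frac1{a+it_j}=\frac1{2d}\sum_{c\in I_j}\mathbb E\Big[v_c\,\overline{(U^Tb)_c}\Big].$$
By the Cauchy–Schwarz inequality, the squared modulus of the right-hand side is at most $(2d)^{-1}\sum_{c\in I_j}\mathbb E|v_c|^2$. Summing over $j$ proves (8).

*Step 3: the Jacobians decouple from the run.* By Lemma 2.3 and M.2, the run is almost surely regular. Let $(\xi_{kc},\Delta_{kc})$ be the value of $(\xi^c,\Delta^c)$ at $(U^Tz_k)_c/\delta$. Put $\Delta_k:=\operatorname{diag}(\Delta_{k1},\dots,\Delta_{km})$ and $H_k:=\nabla^2\theta(z_k)$. Lemma 2.1(a) gives $\hat D=\mathcal D(U)$, where
$$\mathcal D(O):=O^TD\big(EH_1+O\Delta_1O^T,\dots,EH_N+O\Delta_NO^T\big)\,O. \tag{9}$$
Thus $\hat D$ is a Borel function, not depending on $\delta$, of
$$\mathbf x:=\big(\omega,b,U,(f_k,H_k)_{k\le N}\big)\qquad\text{and}\qquad\mathbf y:=(\xi_{kc},\Delta_{kc})_{k\le N,\,c\le m}.$$

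Consider the following *decoupled model*. The method is run on $A+E\nabla\theta$, which defines $\mathbf x$. The array $\mathbf y$ is independent of all other variables, and has independent entries with laws $\mathcal L_{t(c)}$. The matrix $\hat D$ is defined as $\mathcal D(U)$. We show that, as $\delta\to0$, the law of $(\mathbf x,\mathbf y)$ tends in total variation to its law in this model.

Given $\omega,b,U$ and the fields, the pairs $(f_k,H_k)$ have the density (4) with $F_0=A+W_\delta$. Since $W_\delta\to0$ uniformly and $\pi_{\mathbf z}$ is continuous, this density converges pointwise to the one with $F_0=A$. By Scheffé's lemma, the joint law of $\mathbf x$ and the fields converges in total variation. Under the limit law, $\mathbf x$ is distributed as in the decoupled model and is independent of the fields.

The limit law of $\mathbf x$ is absolutely continuous with respect to a product measure in which $U$ is a separate Haar factor. The points $z_k$ are functions of the other factors and are distinct. Hence, almost surely, $(U^T(z_k-z_{k'}))_c\ne0$ for all $c$ and all $k\ne k'$. With probability tending to one, all these numbers exceed $6\delta$ in modulus. On that event, (ii) shows that the conditional law of $\mathbf y$ given $\mathbf x$ is the one in the decoupled model. This proves the convergence.

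The first bound in (8) passes to the limit by truncation. It also gives uniform integrability, so the numbers $\mu_j$ converge. Thus (8) holds in the decoupled model, in which we work from now on.

*Step 4: the coins.* For $s\in\{-1,1\}^N$ define
$$I_j(s):=\{c\in I_j:\xi_{kc}=s_k\ \text{for all }k\},\qquad P_j(s):=\frac1{d\nu^N}\,\mathbb E\sum_{c\in I_j(s)}[\hat D]_c .$$
The size of $I_j(s)$ is binomial with parameters $d$ and $\nu^N$. So (7), (8) and the Cauchy–Schwarz inequality give
$$|P_j(s)|\le\Gamma+o(1). \tag{10}$$

Fix $c\in I_j$ and condition on everything except the entries of $\mathbf y$ with second index $c$. By Lemma 2.1(b), we have $[\hat D]_c=\varphi(\Delta_{1c},\dots,\Delta_{Nc})$, where $\varphi$ is affine in each argument. These arguments are independent, and by (iii) each has mean
$$a+it_j=\tfrac{1+t_j}2(a+i)+\tfrac{1-t_j}2(a-i).$$
Hence the conditional mean of $[\hat D]_c$ is
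$$\sum_s\varphi(a+is_1,\dots,a+is_N)\prod_k\frac{1+s_kt_j}2 .$$
Again by (iii), the conditional mean of $[\hat D]_c\mathbf 1_{\{c\in I_j(s)\}}$ is $\nu^N\varphi(a+is_1,\dots,a+is_N)$. Taking expectations and averaging over $c\in I_j$, we obtain
$$\mu_j=\sum_sP_j(s)\prod_{k=1}^N\frac{1+s_kt_j}2. \tag{11}$$

*Step 5: the method cannot tell the groups apart.* Fix $s$ and $j\ne j'$. We show that
$$P_j(s)-P_{j'}(s)=o(1). \tag{12}$$

Let $I\subset I_j(s)$ and $I'\subset I_{j'}(s)$ consist of the first $\min\{|I_j(s)|,|I_{j'}(s)|\}$ elements of each set. Let $\Pi$ be the permutation matrix that exchanges $I$ and $I'$ in order. Since $\Delta_{kc}=a+is_k$ for every $c\in I\cup I'$, the matrix $\Pi$ commutes with each $\Delta_k$. By (9),
$$\mathcal D(U\Pi)=\Pi^T\mathcal D(U)\Pi .$$

An evaluation of $A+E\nabla\theta$ takes four products of $U$ or $U^T$ with real vectors. Apply Lemma 4.1 with $q=4N$ and auxiliary data $(\omega,b,\theta,\mathbf y)$. The function $\mathcal D(\cdot)$ and the sets $I,I'$ are $\mathcal H$-measurable. So the resulting $Q$ satisfies $\mathbb E\|\mathcal D(UQ)\|\le\Gamma$ and
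$$\mathbb E\sum_{c\in I}[\hat D]_c-\mathbb E\sum_{c\in I'}[\hat D]_c=\mathbb E\sum_{c\in I}\big[\mathcal D(UQ)-\mathcal D(U\Pi)\big]_c .$$
As a real-linear map of $\mathbb C^m$, the difference $UQ-U\Pi$ has rank at most $8N$. By Lemma 2.1(b), $\mathcal D(UQ)-\mathcal D(U\Pi)$ has rank at most $16N(N+1)$. By (7), the last display is at most $32N(N+1)\Gamma$ in modulus.

The number of indices left out of $I$ and $I'$ is $\big||I_j(s)|-|I_{j'}(s)|\big|$, whose mean square is at most $2d$. These indices contribute at most $\Gamma\sqrt{2d}$ in expectation. Dividing both contributions by $d\nu^N$ gives (12).

*Step 6: conclusion.* Let $d\to\infty$ along a subsequence on which all the $P_1(s)$ converge. By (8) and (10)–(12), there is $p\in\mathcal P$ for which $r_p(t):=1-(a+it)p(t)$ satisfies
$$\frac1\Sigma\sum_{j=1}^K\frac{|r_p(t_j)|^2}{a^2+t_j^2}\le\varepsilon^2.$$

By repeating points, we can make the weights in this average approximate any probability vector on a given finite set $Y\subset[-1,1]$. The function $p\mapsto|r_p(t)|^2$ is convex and continuous on the compact convex set $\mathcal P$. The minimax theorem therefore gives $p\in\mathcal P$ with $|r_p|\le\varepsilon$ on $Y$. By compactness, one $p$ works for all finite sets $Y$. □

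It remains to see how many tosses such a polynomial requires.

**Theorem 4.1** *Under B.1 and B.2,*
$$N+1\ge\max\left\{\frac{\kappa\ell}4,\ \frac{\kappa^2\ell^2}{512\,(\ell+g)}\right\}.$$

*Proof* Take $p$ from Proposition 4.1 and put $r(\zeta):=1-(a+i\zeta)p(\zeta)$ for $\zeta\in\mathbb C$. Then $\deg r\le N+1$, $|r|\le\varepsilon$ on $[-1,1]$, and $r(ia)=1$. The Bernstein–Walsh inequality for $[-1,1]$ (see [21]) gives
$$1\le\varepsilon\big(a+\sqrt{1+a^2}\big)^{N+1}\le\varepsilon e^{a(N+1)}.$$
So $N+1\ge\ell/a=\kappa\ell/4$.

Put $u:=32(\ell+g)/\ell\ge32$. The second bound to be proved reads $N+1\ge\ell/(ua^2)$. If $ua>1$, it follows from the first one. Assume then that $ua\le1$.

By (6), for every $\zeta\in\mathbb C$,
$$|p(\zeta)|\le\Gamma\Big(\frac{|1+\zeta|+|1-\zeta|}2\Big)^N\le\Gamma(1+|\zeta|^2)^{N/2}.$$
On the circle $|\zeta|=ua$ we therefore have
$$|r|\le1+2G(1+u)e^{Nu^2a^2/2}\le3Gu\,e^{Nu^2a^2/2}.$$

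In the upper half of the disc $|\zeta|<ua$, the circular arc has harmonic measure $\vartheta=\frac4\pi\arctan\frac1u\le\frac4{\pi u}$ at the point $ia$. Since $\ln|r|$ is subharmonic,
$$0=\ln|r(ia)|\le-(1-\vartheta)\ell+\vartheta\Big(g+\ln(3u)+\frac{Nu^2a^2}2\Big).$$
Consequently,
$$\frac\pi4\,u\ell\le\ell+g+\ln(3u)+\frac{Nu^2a^2}2 .$$
Here $\ell+g=u\ell/32$. Since $u\ge32$ and $\ell\ge\ln2$, we also have $\ln(3u)\le u(\ln96)/32\le0.21\,u\ell$. It follows that $Nu^2a^2\ge u\ell$, as required. □

**Corollary 4.1** *Let $\kappa\ge16$, $0<\varepsilon\le1/2$ and $G\ge2$. Let $N^*$ be the least $N$ such that, in every dimension, some method with $N$ evaluations is $\varepsilon$-accurate and $G$-stable on the class of all maps satisfying (2). Then*
$$\frac1{2048}\Big(\kappa\ell+\frac{\kappa^2\ell^2}{\ell+g}\Big)\le N^*\le126\Big(\kappa\ell+\frac{\kappa^2\ell^2}{\ell+g}\Big).$$
*The same bounds hold if stability is weakened to stability on average, if the class is reduced to $\mathcal S_n$, or if only deterministic methods are allowed.*

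*Proof* For $B=0$, the procedures of Theorem 3.1 are deterministic and have linear rules. So they can be put in the form of Definition 2.1 without changing their output. The lower bound follows from Theorem 4.1, because $N+1\ge\kappa\ell/4>2$ implies $N\ge(N+1)/2$. □

Theorem 4.1 also restricts methods designed for operators that are merely monotone.

**Corollary 4.2** *Let $0<\rho\le1/32$. Suppose that, in every dimension, a deterministic method with $N$ evaluations has the following two properties for every monotone $L$-Lipschitz map $F$: the map $T_F$ is $\Lambda$-Lipschitz, and $\|F(T_F(b))-b\|\le\rho L\|x^*\|$ whenever $F(x^*)=b$. Then*
$$\max\{2,\,4\rho L\Lambda\}\ge\exp\Big(\frac1{5000\,\rho^2(N+1)}\Big).$$

*Proof* Put $\eta=2\rho L$. On maps satisfying (2), the method is $1/2$-accurate and $G$-stable with $G=\max\{1,\eta\Lambda\}$. Apply Theorem 4.1 with $\kappa=1/(2\rho)$ and $\ell+g=\ln(2G)$. □

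Thus the optimal residual rate $\rho=O(1/N)$, attained for instance by anchored extragradient methods [22], forces $L\Lambda$ to grow exponentially in $N$. If $L\Lambda$ is polynomial in $N$, then $\rho$ is at least of order $(N\ln N)^{-1/2}$.

## 5 Optimality of the Forward Iteration among Contractions

We turn to the dependence of an iteration for $F(x)=0$ on its starting point. A *translation-invariant iteration* is a deterministic method, in the sense of Definition 2.1, whose input is the current point $x$ and whose rules have the form
$$z_k=x+\Psi_k(f_1,\dots,f_{k-1}).$$
Its output $T_F(x)$ is the next point. Blocks of extragradient steps, explicit Runge–Kutta steps and Anderson-type extrapolations all have this form.

**Theorem 5.1** *Let $n\ge2$, $\kappa>1$ and $N\ge1$. Every translation-invariant iteration in $\mathbb R^n$ with $N$ evaluations satisfies*
$$\sup_{F\in\mathcal S_n}\operatorname{Lip}(T_F)\ge(1-\kappa^{-2})^{N/2}.$$
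*Equality holds for $N$ steps of $x\mapsto x-(\eta/L^2)F(x)$.*

*Proof* Each forward step has Lipschitz constant at most $\sqrt{1-\kappa^{-2}}$, so only the lower bound needs proof.

Put $S:=e_ne_1^T-e_1e_n^T$. Then $ES$ is symmetric, and $\Pi:=S^TS$ is the orthogonal projection onto the span of $e_1$ and $e_n$. Choose $\eta'>\eta$ and $s>0$ with $\eta'^2+s^2<L^2$. Then choose $\beta>0$ such that every matrix within $3\beta$ of the segment $\{\eta'I+tS:|t|\le s\}$ satisfies (2).

By M.2, each $\Psi_k$ is differentiable almost everywhere. By Lemma 2.3, some realization $\theta$ of a $\beta$-perturbation makes the run on $\eta'I+E\nabla\theta$ from $x=0$ regular. Fix this run and its points $z_1,\dots,z_N$.

Given signs $\xi_1,\dots,\xi_N$, let $\psi_k$ be the function of Lemma 2.2 for $H=s\xi_kES-\nabla^2\theta(z_k)$. Let $\delta>0$ be less than half the smallest distance between the $z_k$, and put
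$$F(z):=\eta'z+E\nabla\theta(z)+\delta\sum_kE\nabla\psi_k\big((z-z_k)/\delta\big).$$
The Jacobians of $F$ stay within $3\beta$ of the above segment, so $F\in\mathcal S_n$. The added terms vanish at every $z_k$, so $F$ produces the same run. Finally,
$$F'(z_k)=J_k:=\eta'I+s\xi_kS.$$
By Lemma 2.1(a), $\operatorname{Lip}(T_F)\ge\|Z_{N+1}\|$. Here $Z_k$ is given by (3) with $M_{k0}=I$, and the matrices $M_{kj}$ do not depend on the signs.

Now let the signs be independent and fair, and put $q^2:=s^2/(s^2+\eta'^2)$. We claim that, for $0\le k\le N$ and all deterministic vectors $u,u_1,\dots,u_k$,
$$\mathbb E\Big\|u+\sum_{j\le k}Z_j^TJ_j^Tu_j\Big\|^2\ge q^{2k}\|\Pi u\|^2. \tag{13}$$

This is clear for $k=0$. Let $k\ge1$ and average over $\xi_k$, on which $Z_1,\dots,Z_k$ do not depend. The left-hand side of (13) becomes
$$\mathbb E\Big\|u+\sum_{j<k}Z_j^TJ_j^Tu_j+\eta'Z_k^Tu_k\Big\|^2+s^2\,\mathbb E\|Z_k^TS^Tu_k\|^2 .$$
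By (3), $Z_k^Tv=v+\sum_{j<k}Z_j^TJ_j^TM_{kj}^Tv$ for every $v$. Both terms therefore have the form (13) at level $k-1$, with leading vectors $u+\eta'u_k$ and $S^Tu_k$. By the induction hypothesis, their sum is at least
$$q^{2k-2}\big(\|\Pi u+\eta'\Pi u_k\|^2+s^2\|\Pi u_k\|^2\big)\ge q^{2k}\|\Pi u\|^2 ,$$
where the last step minimizes over $\Pi u_k$. This proves (13).

The vector $Z_{N+1}^Te_1$ has the form (13) with $k=N$ and $u=e_1$. Hence $\|Z_{N+1}\|\ge q^N$ for some choice of signs. Letting $\eta'\to\eta$ and $s\to\sqrt{L^2-\eta^2}$ finishes the proof. □

## 6 Conclusions

Among methods with almost everywhere differentiable rules, we have found, up to absolute constants, the dimension-free cost of solving a strongly monotone inclusion with prescribed accuracy and prescribed Lipschitz dependence on the data. The improvement from $\kappa^2$ to $\kappa$ achieved by extragradient and HPE methods necessarily comes with exponential sensitivity, and the relative error tolerance sets the rate of exchange. For translation-invariant contractions, the classical forward iteration is exactly optimal.

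The results have definite limits. The sensitivity concerns small perturbations, since accuracy itself controls the effect of large ones. It is measured in the operator norm, that is, in the worst direction. The hard operators are smooth, but their second derivatives are not uniformly bounded. The dimension used in Section 4 grows at least exponentially with $N$. We have not determined the trade-off in a fixed dimension, or under a prescribed modulus of continuity of the Jacobian.
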